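\documentclass[10pt]{article}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage{amsmath, amssymb, mathtools, bm, amsthm, enumitem, hyperref}

\theoremstyle{definition}
\newtheorem{con}{Condition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PD}{\mathcal{S}_{++}^p}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label=\textbf{(\arabic*)}}

\title{Exact Breakdown Points and Maximum Bias of $M$-Estimators\\ of Scatter with Precision Structure Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nikai, Goto and Tsukuda introduced precision structure shrinkage to protect $M$-estimators of scatter against clustered outliers.
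For $n$ observations in dimension $p$, their bounds on the additive finite sample breakdown point leave a gap of $(p-1)/n$ and do not cover the trace normalized estimator that their algorithm computes.
We determine the breakdown points of the unnormalized and the normalized estimator exactly, for every dataset and every weight function $w$ of Maronna's type.
For data in general position, the first equals $1-n/\lceil n\kappa/p\rceil$, where $\kappa=\sup_s sw(s)$.
The second tends to $\alpha+(1-\alpha)/p$ as $n\to\infty$ whatever the weight function, where $\alpha$ is the shrinkage coefficient.
We also find the exact maximum bias of the normalized estimator at unimodal spherical distributions, characterize existence, and prove uniqueness and global linear convergence of the algorithm.
\end{abstract}

\section{Introduction}
Principal component analysis, discriminant analysis and many other multivariate procedures depend on the covariance matrix only up to a scalar factor.
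Their resistance to outliers is therefore decided by the estimator of the scatter matrix on which they are built.
This paper asks how many outliers a recently proposed class of such estimators can tolerate, and how far a smaller number of outliers can move it.

Consider $n$ observations in $\R^p$ with known center $0$.
Maronna's $M$-estimators \cite{M76} and Tyler's $M$-estimator (TME) \cite{T87} weight each observation by a function $w$ of its squared Mahalanobis distance.
Their breakdown behavior is governed by $\kappa=\sup_s sw(s)$.
Tyler \cite{T86} showed that Maronna's estimators have the breakdown threshold $\min\{1/\kappa,1-p/\kappa\}$ for sufficiently large samples in general position.
D\"umbgen and Tyler \cite{DT05} obtained the value $1/p$ for the TME at smooth distributions.
Adrover \cite{A98} studied the maximum bias of these estimators and showed that the TME minimizes it.

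Higher breakdown points are available if linear equivariance is given up.
Examples are the spatial sign covariance matrix (SSCM) \cite{VKO00} and the $M$-estimators that shrink the scatter matrix toward the identity \cite{CWH11, OT14, SBP14, YT26}.
Tyler, Yi and Nordhausen \cite{TYN23} proved that suitably tuned estimators of the latter kind cannot break down.

Nikai, Goto and Tsukuda \cite{NGT26} shrink the inverse of the scatter matrix instead.
This leads to the estimating equation
\begin{equation}\label{eq:intro}
V=\frac1n\sum_{i=1}^n w\bigl(x_i^\top(V^{-1}+\alpha I_p)x_i\bigr)x_ix_i^\top .
\end{equation}
Their main result \cite[Theorem~4.1]{NGT26} concerns the additive finite sample breakdown point (AdBP) $\eps^*$ of its solution.
For a sample from a continuous distribution, under Maronna's conditions and $\kappa>n(p-1)/(n-p)$, it states that
\begin{equation}\label{eq:old}
1-\frac p\kappa-\frac{p-1}{n}\le\eps^*\le1-\frac p\kappa .
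\end{equation}
To our knowledge, no sharper evaluation has appeared.

Two difficulties remain.
First, \eqref{eq:old} says little when $p$ is comparable to $n$, which is the regime that motivates the method.
For $n=\kappa=100$ and $p=50$, it gives $0.01\le\eps^*\le0.5$.
Second, the algorithm of \cite{NGT26} normalizes the trace at each step, so that its fixed points satisfy a different equation.
It is run there with $w(s)=p/s$, a weight for which \eqref{eq:intro} has no solution.
Uniqueness and global convergence are also left open in \cite{NGT26}.

We resolve these questions as follows.
\begin{itemize}
\item Theorem~\ref{thm:bpV} gives the AdBP of the solution of \eqref{eq:intro} for every dataset at which it exists.
For data in general position and all $n\ge p$ and $\kappa>p$,
\[
\eps^*=1-\frac{n}{\lceil n\kappa/p\rceil}.
\]
\item Theorem~\ref{thm:bpW} gives the AdBP of the trace normalized estimator, again for every dataset and weight function.
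In general position it is at least $\alpha$ and tends to $\alpha+(1-\alpha)/p$ as $n\to\infty$.
The limit does not involve $\kappa$, and it interpolates linearly between the values $1/p$ of the TME and $1$ of the SSCM.
\item Theorem~\ref{thm:bias} gives the maximum bias of the normalized estimator at unimodal spherical distributions, for every outlier ratio below the breakdown point.
A single distant cluster is least favorable for all convex orthogonally invariant measures of bias at once.
\item Theorems~\ref{thm:exV} and~\ref{thm:exW} give necessary and sufficient conditions for existence, together with uniqueness and an explicit global rate of convergence.
\end{itemize}

Several ingredients come from earlier work.
Subspace conditions for existence go back to \cite{KT91, DPS15}, and contamination at the origin or along an observation is used in \cite{T86}.
Nonlinear Perron--Frobenius theory was applied to a trace normalized scatter iteration in \cite{CWH11}.
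Our comparison with singular matrices is analogous to the criterion of Lins \cite{L21} for homogeneous maps on the positive orthant.
The main new tool is a matrix attached to each singular scatter matrix, whose positive part measures, through its trace and rank, the contamination needed for breakdown.

Section~\ref{sec:pre} defines the estimators and the AdBP.
Section~\ref{sec:ex} treats existence, uniqueness and computation.
Section~\ref{sec:rob} states the results on robustness, and Section~\ref{sec:num} evaluates them in examples.
All proofs are collected in Section~\ref{sec:proof}, and Section~\ref{sec:con} concludes.

\textit{Notations:}
We write $\PD$ for the positive definite $p\times p$ matrices and $\preceq$ for the L\"owner order.
A symmetric matrix $A$ has eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_p(A)$, operator norm $\|A\|_{\mathrm{op}}$, Frobenius norm $\|A\|_{\mathrm F}$ and Moore--Penrose inverse $A^\dagger$.
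Its positive part $A_+$ is obtained by replacing the negative eigenvalues with zero.
The orthogonal projection onto a subspace $L$ is $\Pi_L$, and $L^c=\R^p\setminus L$.
The standard basis is $e_1,\dots,e_p$, and $\delta_x$ is the point mass at $x$.

\section{Preliminaries}\label{sec:pre}
\subsection{Formulation of the problem}
Throughout, $p\ge2$, and $P$ is the distribution of a random vector $\bm X=(X_1,\dots,X_p)^\top$ with $P(\{0\})<1$.
A dataset $\X=(x_1,\dots,x_n)$ is any list of points of $\R^p$ that are not all zero.
Its empirical measure is $\hat P_n$, and $n(L)$ is the number of indices $i$ with $x_i\in L$.

For $j\in\{0,1\}$, let $\mathcal L_j$ be the set of linear subspaces $L$ with $j\le\dim L\le p-1$, and put
\[
\sigma_j(\X)\coloneqq\min_{L\in\mathcal L_j}\frac{n-n(L)}{p-\dim L}.
\]
We say that $\X$ is in \textit{general position} if $n\ge p$ and any $p$ of its points are linearly independent.
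In that case the largest value of $n(L)$ in dimension $q<p$ is $q$.
Since $(n-q)/(p-q)$ is nondecreasing in $q$, we then have
\begin{equation}\label{eq:gp}
\sigma_0(\X)=\frac np,\qquad \sigma_1(\X)=\frac{n-1}{p-1}.
\end{equation}

\subsection{Characterization of the estimators}
The following condition is assumed in every statement of this paper.

\begin{con}\label{con:w}
\leavevmode
\begin{enumerate}[label=(\Alph*)]
\item $w:(0,\infty)\to[0,\infty)$ is continuous and nonincreasing.
\item The supremum $\kappa$ of $\psi(s)\coloneqq sw(s)$ satisfies $0<\kappa<\infty$.
\item $\psi$ is nondecreasing.
\end{enumerate}
\end{con}

These are the first three of the six conditions in \cite{NGT26}; the other three are not needed.
They imply that $w>0$ and that $\psi(s)\to\kappa$ as $s\to\infty$.
They cover Huber weights, $t$ weights and the Tyler weight $w(s)=p/s$.
Any integrand containing $w$ or $\psi$ is taken to be zero at the point $x=0$.

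Fix $a>0$ and $\alpha>0$.
For a positive semidefinite matrix $V$ with range $L$, define
\[
\Omega_V\coloneqq aV^\dagger+\alpha\Pi_L,\qquad d_V(x)\coloneqq x^\top\Omega_Vx,\qquad
F_P(V)\coloneqq\E_P\bigl[w(d_V(\bm X))\bm X\bm X^\top\mathbf 1(\bm X\in L)\bigr].
\]
For $V\in\PD$, we have $\Omega_V=aV^{-1}+\alpha I_p$ and the indicator can be dropped.

The \textit{unnormalized} functional $V(P)$ is the solution of
\begin{equation}\label{eq:V}
V=F_P(V),\qquad V\in\PD .
\end{equation}
The choices $a=1$ and $a=1-\alpha$ give the two estimating equations (10) and (11) of \cite{NGT26}.

Let $\T\coloneqq\{W\in\PD:\Tr[W]=p\}$.
The \textit{normalized} functional $W(P)$ is the solution of
\begin{equation}\label{eq:W}
cW=F_P(W)\ \text{ for some }c>0,\qquad W\in\T .
\end{equation}
Whenever this functional is discussed, we take $0<\alpha<1$ and $a=1-\alpha$.
The solutions of \eqref{eq:W} are the fixed points of
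\begin{equation}\label{eq:alg}
W_{k+1}=\frac{p\,F_P(W_k)}{\Tr[F_P(W_k)]},
\end{equation}
which for $P=\hat P_n$ is the algorithm of \cite[Subsection~3.2]{NGT26}.
The corresponding estimators are $\hat V(\X)\coloneqq V(\hat P_n)$ and $\hat W(\X)\coloneqq W(\hat P_n)$.
Section~\ref{sec:ex} shows that each equation has at most one solution.

\subsection{Additive finite sample breakdown point}
For $0\le\eps<1$, write $P_{\eps,Q}\coloneqq(1-\eps)P+\eps Q$.
For an integer $m\ge1$, let $\mathcal Q_m$ be the set of empirical measures of $m$ points, and let $\mathcal Q_\infty$ be the set of all distributions on $\R^p$.
A scatter functional \textit{breaks down at $P$ under $(\eps,m)$} if it fails to exist at $P_{\eps,Q}$ for some $Q\in\mathcal Q_m$, or if $\lambda_1+1/\lambda_p$ of its value at $P_{\eps,Q}$ is unbounded over $Q\in\mathcal Q_m$.

Adding $m$ arbitrary points to $\X$ corresponds to $P=\hat P_n$, $Q\in\mathcal Q_m$ and $\eps=\eps_m\coloneqq m/(n+m)$.
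Let $m^*$ be the least $m\ge1$ for which breakdown occurs under $(\eps_m,m)$.
The AdBP \cite{DH83} is
\[
\eps^*(\,\cdot\,,\X)\coloneqq\frac{m^*}{n+m^*}.
\]
This agrees with the definition in \cite{NGT26} for both discrepancy functions named there.

\section{Existence, uniqueness and computation}\label{sec:ex}
The rates in this section are expressed through
\[
\gamma(V)\coloneqq\frac{a}{a+\alpha\lambda_p(V)}\in(0,1)\qquad(V\in\PD).
\]

\subsection{The unnormalized estimator}
\begin{thm}\label{thm:exV}
\leavevmode
\begin{enumerate}
\item Equation \eqref{eq:V} has a solution if and only if
\begin{equation}\label{eq:exV}
\kappa P(L^c)>a(p-\dim L)\qquad\text{for all }L\in\mathcal L_0 .
\end{equation}
In particular, $\hat V(\X)$ exists if and only if $\kappa\sigma_0(\X)>an$.
\item A solution $V$ is unique and satisfies $\Tr[V]\le(\kappa-ap)/\alpha$.
For every $V_0\in\PD$, the iterates $V_{k+1}=F_P(V_k)$ satisfy
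\[
\|V^{1/2}V_k^{-1}V^{1/2}-I_p\|_{\mathrm{op}}\le\gamma(V)^k\,\|V^{1/2}V_0^{-1}V^{1/2}-I_p\|_{\mathrm{op}} .
\]
\end{enumerate}
\end{thm}

\begin{remark}
Condition \eqref{eq:exV} has the same form as in the unpenalized theory \cite{KT91, DPS15}.
For $w(s)=\kappa/(s+\nu)$ with $\nu\ge0$, the substitution $x\mapsto x/(\nu+\alpha\|x\|^2)^{1/2}$ turns \eqref{eq:V} into an unpenalized equation.
For these weights, existence and uniqueness can therefore also be deduced from that theory.
\end{remark}

The theorem answers the uniqueness question for the penalized objective function of \cite{NGT26}.
We consider it on the region $\Omega-\alpha I_p\in\PD$, which contains all its stationary points \cite[Subsection~3.3]{NGT26}.

\begin{cor}\label{cor:min}
Let $a=1$ and $\rho'=w$, and let all $x_i$ be nonzero.
The function
\[
\frac1n\sum_{i=1}^n\rho(x_i^\top\Omega x_i)-\log\det(\Omega-\alpha I_p)
\]
has a minimizer on this region if and only if $\kappa\sigma_0(\X)>n$.
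The only minimizer is then $\hat V(\X)^{-1}+\alpha I_p$.
\end{cor}

\subsection{The normalized estimator}
Put
\[
\beta_q\coloneqq\alpha+(1-\alpha)\frac qp,\qquad \beta\coloneqq\beta_1=\alpha+\frac{1-\alpha}{p}.
\]
Let $\partial\T$ be the set of singular positive semidefinite matrices with trace $p$.
For $U\in\partial\T$ with range $L$ of dimension $q$, define
\begin{equation}\label{eq:H}
c_P(L)\coloneqq\frac{\kappa P(L^c)}{(1-\alpha)(p-q)},\qquad
H_P(U)\coloneqq\frac1\kappa\,\Omega_U^{1/2}\bigl\{c_P(L)U-F_P(U)\bigr\}\Omega_U^{1/2}.
\end{equation}
We call $H_P(U)$ the \textit{deficiency matrix}.
Informally, a solution of \eqref{eq:W} can collapse onto $L$ only if $c$ reaches $c_P(L)$, and $H_P(U)$ records how far the mass inside $L$ falls short of sustaining that value.
Since $\Tr[\Omega_UU]=p\beta_q$ and $(1-\alpha)(p-q)=p(1-\beta_q)$,
\begin{equation}\label{eq:trH}
\Tr[H_P(U)]=\frac{\beta_qP(L^c)}{1-\beta_q}-\frac1\kappa\E_P\bigl[\psi(d_U(\bm X))\mathbf 1(\bm X\in L)\bigr]\ \ge\ \frac{P(L^c)}{1-\beta_q}-1 .
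\end{equation}

\begin{thm}\label{thm:exW}
\leavevmode
\begin{enumerate}
\item Equation \eqref{eq:W} has a solution if and only if $H_P(U)$ has a positive eigenvalue for every $U\in\partial\T$.
This holds whenever $P(L)<\beta_{\dim L}$ for all $L\in\mathcal L_1$.
In particular, $\hat W(\X)$ exists for every $\X$ in general position.
\item A solution $W$ is unique.
Start \eqref{eq:alg} at any $W_0\in\T$, and let $r_k$ be the condition number of $W^{1/2}W_k^{-1}W^{1/2}$.
Then
\[
r_k^{-1}W\preceq W_k\preceq r_kW,\qquad r_k-1\le\gamma(W)^k(r_0-1).
\]
\end{enumerate}
\end{thm}

\section{Robustness of the estimators}\label{sec:rob}
\subsection{Breakdown point of the unnormalized estimator}
The next lemma shows that contamination at the origin makes the estimate smallest in all directions simultaneously.

\begin{lem}\label{lem:V}
If $V(P_{\eps,\delta_0})$ exists, then $V(P_{\eps,Q})$ exists for every $Q$, and
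\[
V(P_{\eps,\delta_0})\preceq V(P_{\eps,Q})\preceq\frac{\kappa-ap}{\alpha}I_p .
\]
\end{lem}

Combining this with Theorem~\ref{thm:exV} determines the AdBP.

\begin{thm}\label{thm:bpV}
For every dataset $\X$ at which $\hat V$ exists,
\[
\eps^*(\hat V,\X)=1-\frac{n}{\lceil\kappa\sigma_0(\X)/a\rceil}.
\]
In particular, if $a=1$, $\kappa>p$ and $\X$ is in general position, then $\hat V(\X)$ exists and
\[
\eps^*(\hat V,\X)=1-\frac{n}{\lceil n\kappa/p\rceil}\ \ge\ 1-\frac p\kappa .
\]
\end{thm}

\begin{remark}
Both the term $(p-1)/n$ in \eqref{eq:old} and the restriction $\kappa>n(p-1)/(n-p)$ are thus removed.
The upper bound in \eqref{eq:old} is valid as a threshold, in the sense of \cite{T86} that every $\eps_m>1-p/\kappa$ causes breakdown.
As a bound on $\eps^*$, it must be rounded up to an attainable ratio $\eps_m$ unless $n\kappa/p$ is an integer.
\end{remark}

\subsection{Breakdown point of the normalized estimator}
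Points at the origin have no effect on $\hat W$, so its breakdown has a different cause.
The deficiency matrix describes that cause completely.

\begin{lem}\label{lem:W}
Let $0\le\eps<1$ and $1\le m\le\infty$.
The functional $W(\cdot)$ breaks down at $P$ under $(\eps,m)$ if and only if some $U\in\partial\T$ satisfies
\begin{equation}\label{eq:crit}
\Tr[H_P(U)_+]\le\frac{\eps}{1-\eps}\qquad\text{and}\qquad\rank H_P(U)_+\le m .
\end{equation}
\end{lem}

\begin{thm}\label{thm:bpW}
Let $\X$ be a dataset at which $\hat W$ exists, and write $\eps^*(\hat W,\X)=m^*/(n+m^*)$.
\begin{enumerate}
\item We have
\[
m^*=\min_{U\in\partial\T}\ \max\Bigl\{\rank H_{\hat P_n}(U)_+,\ \bigl\lceil n\Tr[H_{\hat P_n}(U)_+]\bigr\rceil\Bigr\}.
\]
\item We have $n+m^*\ge\lceil p\,\sigma_1(\X)/(1-\alpha)\rceil$.
Equality holds if $w(s)=p/s$ and all $x_i$ are nonzero.
\item Let $\X$ be in general position, and put $\tau\coloneqq\kappa^{-1}\max_i\psi(\beta\|x_i\|^2)\in(0,1]$.
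Then
\[
\left\lceil\frac{n-1}{1-\beta}\right\rceil\le n+m^*\le\left\lceil\frac{n-1}{1-\beta}+1-\tau\right\rceil .
\]
If $n\ge2p-2$ or $\tau=1$, then the upper bound is attained, that is,
\[
\eps^*(\hat W,\X)=1-\frac{n}{\lceil(n-1)/(1-\beta)+1-\tau\rceil}.
\]
\end{enumerate}
\end{thm}

\begin{remark}
In general position, changing the weight function changes $m^*$ by at most one.
Moreover, $(n-1)/(1-\beta)\ge n/(1-\alpha)$ for $n\ge p$, so that $\eps^*(\hat W,\X)\ge\alpha$ even when $n=p$.
The tuning constants therefore play opposite roles for the two estimators.
The AdBP for \eqref{eq:intro} depends on $\kappa$ and not on $\alpha$, whereas that of $\hat W$ is governed by $\alpha$.
\end{remark}

The same lemmas give the breakdown points of the functionals.

\begin{cor}\label{cor:pop}
Suppose that $P(L)=0$ for all $L\in\mathcal L_0$.
Under $(\eps,\infty)$, the functional $V(\cdot)$ breaks down at $P$ if and only if $\eps\ge1-ap/\kappa$, and $W(\cdot)$ breaks down at $P$ if and only if $\eps\ge\alpha+(1-\alpha)/p$.
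\end{cor}

\subsection{Maximum bias of the normalized estimator}
We next measure the effect of contamination below the breakdown point.
For $0<\ell\le1$, put
\[
S_\ell\coloneqq\ell I_p+p(1-\ell)e_1e_1^\top\in\T,\qquad
\Phi(\ell)\coloneqq\frac1\kappa\E_P\Bigl[\frac p\ell\,w(d_{S_\ell}(\bm X))X_p^2-\psi(d_{S_\ell}(\bm X))\Bigr].
\]

\begin{thm}\label{thm:bias}
Let $P$ have a density $g(\|x\|^2)$ with $g$ nonincreasing.
Then $W(P)=I_p$, and $\Phi$ is a continuous, strictly decreasing bijection from $(0,1]$ onto $[0,\beta/(1-\beta))$.
For $0<\eps<\beta$, let $\ell_\eps$ be the solution of $\Phi(\ell)=\eps/(1-\eps)$.
\begin{enumerate}
\item For every $Q$, we have $\lambda_p(W(P_{\eps,Q}))\ge\ell_\eps$.
\item For $Q=\delta_{te_1}$, we have $W(P_{\eps,Q})\to S_{\ell_\eps}$ as $t\to\infty$.
\item For every convex function $D:\T\to\R$ that is invariant under orthogonal conjugation,
\[
\sup_QD(W(P_{\eps,Q}))=D(S_{\ell_\eps}).
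\]
\end{enumerate}
\end{thm}

For example, the supremum of $\|W(P_{\eps,Q})-I_p\|_{\mathrm F}$ is $(1-\ell_\eps)\sqrt{p(p-1)}$.
By parts (1) and (2), the supremum of the condition number is $p/\ell_\eps-p+1$.

For the Tyler weight there is also an explicit bound that needs no symmetry.
It applies to every centered elliptical distribution with a density, and to every dataset at which the TME exists.

\begin{thm}\label{thm:tyler}
Let $w(s)=p/s$.
\begin{enumerate}
\item Suppose that $P(\{0\})=0$ and that $T\in\PD$ solves $T=p\,\E_P[\bm X\bm X^\top/(\bm X^\top T^{-1}\bm X)]$.
For $\eps<\alpha$ and every $Q$, the matrix $W(P_{\eps,Q})$ exists and
\[
W(P_{\eps,Q})\succeq\Bigl(1-\frac\eps\alpha\Bigr)\frac{T}{\lambda_1(T)} .
\]
\item In the setting of Theorem~\ref{thm:bias},
\[
1-\frac\eps\alpha\le\ell_\eps\le1-\frac\eps\alpha+\frac{1-\eps}{\alpha(p-1)} .
\]
Hence $1-\eps/\alpha$ is the best factor in part (1) that does not depend on $p$.
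\end{enumerate}
\end{thm}

\begin{remark}
For fixed $0<\eps<\alpha$ at a spherical model, the smallest eigenvalue stays away from zero uniformly in $p$.
The maximum Frobenius bias, however, is asymptotic to $p\eps/\alpha$ as $p\to\infty$.
A breakdown point that is free of the dimension should therefore not be read as a bias that is free of the dimension.
\end{remark}

\section{Numerical examples}\label{sec:num}
Table~\ref{tab} evaluates \eqref{eq:old} and Theorems~\ref{thm:bpV} and~\ref{thm:bpW} for data in general position.
No simulation is involved.
The first row shows the effect of rounding, and the second shows the size of the gap in \eqref{eq:old}.
The last two rows use the $t$ weight with three degrees of freedom and the Tyler weight.

\begin{table}[h]
\centering
\begin{tabular}{ccc|c|c|c}
$n$ & $p$ & $\kappa$ & Bounds \eqref{eq:old} & $\eps^*(\hat V,\X)$, $a=1$ & $\eps^*(\hat W,\X)$, $\alpha=1/2$\\ \hline
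10 & 3 & 4 & $[0.05,\,0.25]$ & $4/14$ & $17/27$ or $18/28$\\
100 & 50 & 100 & $[0.01,\,0.50]$ & $100/200$ & $103/203$ or $104/204$\\
100 & 50 & 53 & not applicable & $6/106$ & $103/203$ or $104/204$\\
100 & 50 & 50 & not applicable & no solution & $103/203$
\end{tabular}
\caption{Exact breakdown points, written as $m^*/(n+m^*)$. Where two values are shown, $\tau$ decides between them.}\label{tab}
\end{table}

The main experiments of \cite{NGT26} use the Tyler weight with $n=97$, $m=3$ and $p\le55$.
By Theorem~\ref{thm:bpW}, three outliers can break $\hat W$ down in this setting if and only if $\alpha\le(p-25)/\{25(p-1)\}$.
Any fixed $\alpha>1/45$ thus prevents breakdown over that whole range of dimensions.

\section{Proofs}\label{sec:proof}
\subsection{Auxiliary lemmas}
Outliers that tend to infinity lead to maps of the form
\begin{equation}\label{eq:G}
G(V)=F_P(V)+\sum_j\phi_j\frac{u_ju_j^\top}{d_V(u_j)}\qquad(V\in\PD),
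\end{equation}
where the sum is finite and possibly empty, $\phi_j\ge0$ and $u_j\ne0$.
Since $d_V(x)\ge\alpha\|x\|^2$, we have
\begin{equation}\label{eq:bd}
w(d_V(x))\|x\|^2\le\kappa/\alpha\qquad(V\in\PD).
\end{equation}
Thus $G$ is continuous by dominated convergence.
It preserves the L\"owner order because $w$ is nonincreasing.
We shall also use the identity
\begin{equation}\label{eq:dual}
x^\top V^\dagger x=\sup_{y\in\R^p}\,(2x^\top y-y^\top Vy),
\end{equation}
which holds for positive semidefinite $V$ and $x$ in the range of $V$.

\begin{lem}\label{lem:basic}
Let $G$ be as in \eqref{eq:G}, and let $V,V'\in\PD$.
\begin{enumerate}
\item If $sV^{-1}\preceq (V')^{-1}\preceq tV^{-1}$ with $0\le s\le1\le t$, then, with $\gamma=\gamma(V)$,
\[
\frac{G(V)}{1-\gamma+\gamma t}\preceq G(V')\preceq\frac{G(V)}{1-\gamma+\gamma s}.
\]
\item If $cV=G(V)$ with $c>0$, then
\begin{equation}\label{eq:tr}
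c\,(ap+\alpha\Tr[V])=\E_P[\psi(d_V(\bm X))]+\sum_j\phi_j .
\end{equation}
Moreover, $ca(p-\dim L)<\kappa P(L^c)$ for every $L\in\mathcal L_0$ that contains all $u_j$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Put $s'=1-\gamma+\gamma s\in(0,1]$ and $t'=1-\gamma+\gamma t\ge1$.
From $\|x\|^2\ge\lambda_p(V)x^\top V^{-1}x$ we get $ax^\top V^{-1}x\le\gamma d_V(x)$.
Hence $s'd_V(x)\le d_{V'}(x)\le t'd_V(x)$.
The monotonicity of $w$ and of $\psi$ gives
\[
\frac{w(d_V(x))}{t'}\le w(t'd_V(x))\le w(d_{V'}(x))\le w(s'd_V(x))\le\frac{w(d_V(x))}{s'} .
\]
The same inequalities hold for the function $d\mapsto1/d$, and the claim follows.

(2) Multiplying by $\Omega_V$ and taking the trace gives \eqref{eq:tr}.
Next, let $\Pi$ be the orthogonal projection onto $(V^{-1/2}L)^\perp$.
Multiplying by $V^{-1/2}\Pi V^{-1/2}$ and taking the trace gives
\begin{equation}\label{eq:proj}
c\,(p-\dim L)=\E_P\bigl[w(d_V(\bm X))\|\Pi V^{-1/2}\bm X\|^2\,\mathbf 1(\bm X\notin L)\bigr].
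\end{equation}
In particular, $P(L^c)>0$.
For $x\ne0$, we have $a\|\Pi V^{-1/2}x\|^2<d_V(x)$ because $\alpha>0$.
The integrand is therefore strictly less than $\kappa/a$ on $L^c$.
\end{proof}

The second lemma describes sequences of approximate solutions that become singular.
Studying such sequences is the strategy of \cite{T86}.
Here we keep a matrix inequality in the limit, in addition to a trace inequality.

\begin{lem}\label{lem:deg}
Let $\eta\ge0$, $1\le m\le\infty$, $Q_k\in\mathcal Q_m$ and $\zeta_k\ge0$, and let $V_k\in\PD$ satisfy
\begin{equation}\label{eq:approx}
c_kV_k=F_P(V_k)+\eta F_{Q_k}(V_k)+\zeta_kI_p .
\end{equation}
Suppose that $\zeta_k\to0$, $c_k\to c$ and $V_k\to U$, where $U$ has range $L$ of dimension $q<p$.
Then:
\begin{enumerate}
\item $ca(p-q)\ge\kappa P(L^c)$.
\item There is $M\succeq0$ with $\Tr[M]\le\kappa\eta$ and $\rank M\le m$ such that
\[
\Omega_U^{1/2}\{cU-F_P(U)\}\Omega_U^{1/2}\preceq M .
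\]
\end{enumerate}
\end{lem}

\begin{proof}
For large $k$, the $q$ largest eigenvalues of $V_k$ are separated from the others.
Let $\Pi_k$ be their spectral projection, with $\Pi_k=0$ if $q=0$, and put
\[
A_k=\Pi_k\Omega_{V_k},\qquad B_k=a(I_p-\Pi_k)V_k^{-1},\qquad d_k=d_{V_k}.
\]
Both matrices are positive semidefinite, $A_k+B_k\preceq\Omega_{V_k}$, $\Pi_k\to\Pi_L$ and $A_k\to\Omega_U$.
For fixed $x\notin L$, the difference $d_k(x)-x^\top B_kx$ stays bounded, while
\[
x^\top B_kx\ge\frac{a\|(I_p-\Pi_k)x\|^2}{\lambda_{q+1}(V_k)}\to\infty .
\]
Consequently,
\begin{equation}\label{eq:out}
w(d_k(x))\to0,\qquad w(d_k(x))\,x^\top B_kx\to\kappa\qquad(x\notin L).
\end{equation}

(1) Multiply \eqref{eq:approx} by $B_k$ and take the trace.
Dropping nonnegative terms gives $c_ka(p-q)\ge\E_P[w(d_k(\bm X))\bm X^\top B_k\bm X]$.
Fatou's lemma and \eqref{eq:out} prove the claim.

(2) Put $M_k=\eta A_k^{1/2}F_{Q_k}(V_k)A_k^{1/2}$.
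Its rank is at most $m$, and its trace is at most $\kappa\eta$ because $x^\top A_kx\le d_k(x)$.
Along a subsequence, $M_k$ converges to some $M\succeq0$ with the same two properties.

For large $k$, we have $x^\top A_kx\ge\alpha\|x\|^2/2$ for all $x\in L$.
Since $w$ is nonincreasing,
\[
F_P(V_k)\preceq\bar F_k\coloneqq\E_P\Bigl[\bigl\{w(\bm X^\top A_k\bm X)\mathbf 1(\bm X\in L)+w(d_k(\bm X))\mathbf 1(\bm X\notin L)\bigr\}\bm X\bm X^\top\Bigr].
\]
The integrand has norm at most $2\kappa/\alpha$.
By \eqref{eq:out} and dominated convergence, $\bar F_k\to F_P(U)$.
Finally, \eqref{eq:approx} gives $A_k^{1/2}(c_kV_k-\bar F_k-\zeta_kI_p)A_k^{1/2}\preceq M_k$, and we pass to the limit.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:exV} and Corollary~\ref{cor:min}}
\begin{proof}[Proof of Theorem~\ref{thm:exV}]
(1) Necessity is Lemma~\ref{lem:basic}-(2) with $c=1$.
For sufficiency, note that by \eqref{eq:bd} the map $V\mapsto F_P(V)+k^{-1}I_p$ sends the compact convex set
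\[
\{V:k^{-1}I_p\preceq V\preceq(k^{-1}+\kappa/\alpha)I_p\}
\]
into itself.
Brouwer's theorem gives a fixed point $V_k$, and a subsequence of $(V_k)$ converges.
By \eqref{eq:exV} and Lemma~\ref{lem:deg}-(1) with $c=1$ and $\eta=0$, the limit is not singular.
By continuity it solves \eqref{eq:V}.

(2) The trace bound follows from \eqref{eq:tr}.
Let $\Delta_k=\|V^{1/2}V_k^{-1}V^{1/2}-I_p\|_{\mathrm{op}}$ and $\gamma=\gamma(V)$.
Apply Lemma~\ref{lem:basic}-(1) with $V'=V_k$, $s=\max\{0,1-\Delta_k\}$ and $t=1+\Delta_k$.
It shows that $V_{k+1}\in\PD$ and that
\[
(1-\gamma\Delta_k)V^{-1}\preceq V_{k+1}^{-1}\preceq(1+\gamma\Delta_k)V^{-1}.
\]
Hence $\Delta_{k+1}\le\gamma\Delta_k$.
Starting the iteration at a second solution proves uniqueness.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:min}]
We use the standard descent argument for reweighting algorithms; see \cite{KT91}.
With $V=(\Omega-\alpha I_p)^{-1}$, the objective function is $J(V)=n^{-1}\sum_i\rho(d_V(x_i))+\log\det V$.
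Every minimizer is stationary and hence solves \eqref{eq:V}.
Conversely, suppose that $\hat V(\X)$ exists.
For $V\in\PD$, put $V'=F_{\hat P_n}(V)$ and $A=V^{-1/2}V'V^{-1/2}$.
Since $\rho$ is concave,
\[
J(V')-J(V)\le\Tr[\{(V')^{-1}-V^{-1}\}V']+\log\det A=p-\Tr[A]+\log\det A\le0 .
\]
The iterates started at $V$ converge to $\hat V(\X)$, so $J(\hat V(\X))\le J(V)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exW}}
\begin{proof}
(2) For later use, we prove this part with $F_P$ replaced by any map $G$ of the form \eqref{eq:G}.
Let $G(W)=cW$ with $c>0$ and $W\in\T$, and put $\gamma=\gamma(W)$.
Let $s$ and $t$ be the smallest and largest eigenvalues of $W^{1/2}W_k^{-1}W^{1/2}$, so that $W/t\preceq W_k\preceq W/s$.
The traces of $W$ and $W_k$ agree, so $s\le1\le t$.
As $r_k=t/s$, this gives $r_k^{-1}W\preceq W_k\preceq r_kW$.
Since $W_{k+1}$ is a multiple of $G(W_k)$, Lemma~\ref{lem:basic}-(1) yields $W_{k+1}\in\T$ and
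\[
r_{k+1}-1\le\frac{\gamma(t-s)}{1-\gamma+\gamma s}\le\frac{\gamma(t-s)}{s}=\gamma(r_k-1).
\]
Starting at a second solution proves uniqueness.

(1) The equivalence is the case $\eps=0$ of Lemma~\ref{lem:W}, whose proof below does not use the present assertion.
If $P(L)<\beta_{\dim L}$ for all $L\in\mathcal L_1$, then $\Tr[H_P(U)]>0$ for all $U\in\partial\T$ by \eqref{eq:trH}.
In general position, $\hat P_n(L)\le q/n\le q/p<\beta_q$ for $q=\dim L<p$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:V} and Theorem~\ref{thm:bpV}}
\begin{proof}[Proof of Lemma~\ref{lem:V}]
For every subspace $L$, we have $P_{\eps,Q}(L^c)\ge(1-\eps)P(L^c)=P_{\eps,\delta_0}(L^c)$.
Theorem~\ref{thm:exV} thus gives existence and the upper bound.
Let $V_0=V(P_{\eps,\delta_0})$.
If $V\succeq V_0$, then
\[
F_{P_{\eps,Q}}(V)\succeq(1-\eps)F_P(V)\succeq(1-\eps)F_P(V_0)=V_0 .
\]
All iterates of $F_{P_{\eps,Q}}$ started at $V_0$ therefore dominate $V_0$, and so does their limit $V(P_{\eps,Q})$.
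\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bpV}]
By Lemma~\ref{lem:V}, $m$ added points can cause breakdown if and only if the estimator fails to exist when all of them are zero.
Adding zeros leaves $\sigma_0$ unchanged.
By Theorem~\ref{thm:exV}, failure occurs if and only if $a(n+m)\ge\kappa\sigma_0(\X)$.
Since $\kappa\sigma_0(\X)>an$, we obtain $n+m^*=\lceil\kappa\sigma_0(\X)/a\rceil$.
The special case follows from \eqref{eq:gp}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:W}}
We use the fact that every real symmetric matrix is orthogonally similar to a matrix with constant diagonal, a special case of Horn's theorem \cite{H54}.
The last step of the proof is a comparison of Collatz--Wielandt type; compare \cite{L21}.

\begin{proof}
Put $\eta=\eps/(1-\eps)$.
For $P_{\eps,Q}$, equation \eqref{eq:W} is equivalent to
\begin{equation}\label{eq:Weta}
cW=F_P(W)+\eta F_Q(W),\qquad W\in\T .
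\end{equation}
Here $c>0$ holds automatically because $F_P(W)\ne0$.
By \eqref{eq:bd}, the trace of the right-hand side is at most $C=(1+\eta)\kappa/\alpha$.

\medskip\noindent\textit{Breakdown implies \eqref{eq:crit}.}
We first construct a sequence in $\T$ to which Lemma~\ref{lem:deg} applies.
If a solution exists for every $Q\in\mathcal Q_m$, then breakdown provides $Q_k\in\mathcal Q_m$ whose solutions $V_k$ satisfy $\lambda_p(V_k)\to0$.
These satisfy \eqref{eq:approx} with $\zeta_k=0$.

Otherwise, fix $Q\in\mathcal Q_m$ for which there is no solution, and put $\zeta_k=1/k$ and $G_k(W)=F_P(W)+\eta F_Q(W)+\zeta_kI_p$.
The map $W\mapsto pG_k(W)/\Tr[G_k(W)]$ sends the nonempty compact convex set
\[
\Bigl\{W\in\T:W\succeq\frac{p\zeta_k}{C+p\zeta_k}I_p\Bigr\}
\]
into itself.
By Brouwer's theorem it has a fixed point $V_k$, which satisfies \eqref{eq:approx} with $Q_k=Q$.
Every limit point of $(V_k)$ is singular, since it would otherwise solve \eqref{eq:Weta}.

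In both cases $c_k$ is bounded, so along a subsequence $c_k\to c$ and $V_k\to U\in\partial\T$.
Let $L$ be the range of $U$.
Lemma~\ref{lem:deg}-(1) gives $c\ge c_P(L)$, and Lemma~\ref{lem:deg}-(2) then gives $\kappa H_P(U)\preceq M$.
Hence $\kappa\lambda_j(H_P(U))\le\lambda_j(M)$ for every $j$.
Since $M\succeq0$, $\Tr[M]\le\kappa\eta$ and $\rank M\le m$, we obtain \eqref{eq:crit}.

\medskip\noindent\textit{Condition \eqref{eq:crit} implies breakdown.}
If $m=\infty$, we replace it with $p$, which preserves \eqref{eq:crit}.
Write $H=H_P(U)$, and let $L$ be the range of $U$.
We claim that there are unit vectors $v_1,\dots,v_m\in L$ with
\begin{equation}\label{eq:frame}
H\preceq\frac\eta m\sum_{j=1}^mv_jv_j^\top .
\end{equation}
If $H_+=0$, any choice works.
Otherwise, write $H_+=BB^\top$ with $B\in\R^{p\times m}$, which is possible by the rank condition.
The columns of $B$ lie in the range of $H_+$, and hence in $L$.
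After multiplying $B$ on the right by an orthogonal matrix, we may assume that $B^\top B$ has constant diagonal.
Each column then has squared norm $\Tr[H_+]/m\in(0,\eta/m]$, and normalizing the columns gives \eqref{eq:frame}.

Put $u_j=(\Omega_U^{1/2})^\dagger v_j\in L$, so that $d_U(u_j)=1$.
The ranges of $U$ and $F_P(U)$ lie in $L$.
Multiplying \eqref{eq:frame} on both sides by $(\Omega_U^{1/2})^\dagger$ therefore yields
\begin{equation}\label{eq:sub}
c_P(L)\,U\preceq F_P(U)+\frac{\kappa\eta}{m}\sum_{j=1}^mu_ju_j^\top .
\end{equation}

Let $Q_t$ be the empirical measure of $tu_1,\dots,tu_m$, and suppose that there is no breakdown.
Then $W(P_{\eps,Q_t})$ converges to some $W\in\T$ along a sequence $t\to\infty$.
For $V\in\PD$,
\[
F_{Q_t}(V)=\frac1m\sum_{j=1}^m\psi(t^2d_V(u_j))\frac{u_ju_j^\top}{d_V(u_j)},
\]
and $\psi(t^2d_V(u_j))\to\kappa$ uniformly in $V$.
Passing to the limit in \eqref{eq:Weta} gives, for some $c>0$,
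\begin{equation}\label{eq:lim}
cW=F_P(W)+\frac{\kappa\eta}{m}\sum_{j=1}^m\frac{u_ju_j^\top}{d_W(u_j)} .
\end{equation}
By Lemma~\ref{lem:basic}-(2), $c<c_P(L)$.

Let $\theta$ be the largest number with $\theta U\preceq W$.
Then $0<\theta\le1$, because $W$ is positive definite and the traces agree.
For nonzero $x\in L$, \eqref{eq:dual} gives $d_W(x)\le d_U(x)/\theta$, and thus
\[
w(d_W(x))\ge w(d_U(x)/\theta)\ge\theta\,w(d_U(x)).
\]
Likewise, $1/d_W(u_j)\ge\theta$.
It follows from \eqref{eq:sub} and \eqref{eq:lim} that $cW\succeq\theta c_P(L)U$.
Since $c<c_P(L)$, this contradicts the maximality of $\theta$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:bpW} and Corollary~\ref{cor:pop}}
\begin{proof}[Proof of Theorem~\ref{thm:bpW}]
Write $H(U)=H_{\hat P_n}(U)$.

(1) Apply Lemma~\ref{lem:W} with $\eps_m/(1-\eps_m)=m/n$.
The minimum is at least $1$ by Theorem~\ref{thm:exW}-(1).

(2) If $U$ has range $L$ of dimension $q$, then \eqref{eq:trH} gives
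\begin{equation}\label{eq:low}
n+n\Tr[H(U)_+]\ge\frac{p\,\{n-n(L)\}}{(1-\alpha)(p-q)}\ge\frac{p\,\sigma_1(\X)}{1-\alpha}.
\end{equation}
This proves the inequality.
Now let $w(s)=p/s$, let all $x_i$ be nonzero, and let $L$ attain $\sigma_1(\X)$.
Add $m$ nonzero points of $L$ to $\X$.
If \eqref{eq:W} has a solution for the enlarged dataset, then $c=1$ by \eqref{eq:tr}, and Lemma~\ref{lem:basic}-(2) gives
\[
(1-\alpha)(p-\dim L)<\frac{p\,\{n-n(L)\}}{n+m}.
\]
So there is no solution when $n+m\ge p\,\sigma_1(\X)/(1-\alpha)$.

(3) The lower bound follows from part (2) and \eqref{eq:gp}.
If $U$ has rank one, then $U=p\Pi_L$ and $\Omega_U=\beta\Pi_L$, and $H(U)$ is a multiple of $\Pi_L$.
The line $L$ contains at most one observation.
By \eqref{eq:trH},
\[
n+n\Tr[H(U)]=
\begin{cases}
\dfrac{n-1}{1-\beta}+1-\dfrac{\psi(\beta\|x_i\|^2)}{\kappa}&(x_i\in L),\\[2ex]
\dfrac{n}{1-\beta}&(n(L)=0).
\end{cases}
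\]
All these values exceed $n$, so $H(U)_+=H(U)$ has rank one.
Their minimum is $(n-1)/(1-\beta)+1-\tau$, and part (1) gives the upper bound.

If $\tau=1$, the two bounds coincide.
If $n\ge2p-2$, it remains to check that matrices $U$ of rank $q\ge2$ give no smaller value.
These occur only when $p\ge3$.
By \eqref{eq:low} and $n(L)\le q$,
\begin{align*}
n+n\Tr[H(U)_+]&\ge\frac{p(n-2)}{(1-\alpha)(p-2)}\\
&=\frac{n-1}{1-\beta}+\frac{p(n-p)}{(1-\alpha)(p-1)(p-2)}\ge\frac{n-1}{1-\beta}+1,
\end{align*}
where the last step uses $n-p\ge p-2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pop}]
By Theorem~\ref{thm:exV}, $V(P_{\eps,\delta_0})$ exists if and only if $(1-\eps)\kappa>ap$.
Lemma~\ref{lem:V} gives the first claim.
For $U\in\partial\T$ of rank $q$, we have $F_P(U)=0$, so $H_P(U)$ is positive semidefinite with trace $\beta_q/(1-\beta_q)$.
This is smallest for $q=1$, and Lemma~\ref{lem:W} gives the second claim.
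\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}
We need a conditional variant of Tong's inequality for the probabilities of ellipsoids \cite{T82}, which we derive from the Brunn--Minkowski inequality.

\begin{lem}\label{lem:BM}
Let $P$ be as in Theorem~\ref{thm:bias}.
Let $W=\mathrm{diag}(\lambda_1,\dots,\lambda_p)\in\T$ have smallest entry $\lambda_p=\ell$.
Conditionally on $X_p$, the variable $d_W(\bm X)$ is stochastically no larger than $d_{S_\ell}(\bm X)$.
\end{lem}

\begin{proof}
If $\ell=1$, then $W=S_\ell$.
Otherwise $W=\sum_{j<p}\pi_jS^{(j)}$, where
\[
S^{(j)}=\ell I_p+p(1-\ell)e_je_j^\top,\qquad\pi_j=\frac{\lambda_j-\ell}{p(1-\ell)}\ge0,\qquad\sum_{j<p}\pi_j=1 .
\]
Fix $t\in\R$ and $r,s>0$.
For $V\in\PD$, consider the compact convex set
\[
K(V)=\{y\in\R^{p-1}:\|y\|\le r,\ d_V((y,t))\le s\}.
\]
The sets $K(S^{(j)})$ differ by permutations of the coordinates, so they all have the volume of $K(S_\ell)$.
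By \eqref{eq:dual}, $d_V(x)$ is jointly convex in $(V,x)$.
If $K(S_\ell)$ is nonempty, it follows that $K(W)\supseteq\sum_{j<p}\pi_jK(S^{(j)})$, and the Brunn--Minkowski inequality gives
\[
\vol(K(W))^{1/(p-1)}\ge\sum_{j<p}\pi_j\vol(K(S^{(j)}))^{1/(p-1)}=\vol(K(S_\ell))^{1/(p-1)} .
\]
If $K(S_\ell)$ is empty, the inequality between the volumes is trivial.

The conditional density of $(X_1,\dots,X_{p-1})$ given $X_p=t$ is proportional to $g(\|y\|^2+t^2)$.
Its superlevel sets are centered balls, up to null sets.
Integrating the volume inequality over the levels gives
\[
P(d_W(\bm X)\le s\mid X_p=t)\ge P(d_{S_\ell}(\bm X)\le s\mid X_p=t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
By symmetry, $F_P(I_p)$ is a multiple of $I_p$ and $\Phi(1)=0$.
Hence $W(P)=I_p$.
The function $\Phi$ is continuous by \eqref{eq:bd}.

Put $R=\sum_{j\ge2}X_j^2$, which is positive almost surely.
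We have $\ell\,d_{S_\ell}(\bm X)\ge(1-\alpha)R$, and the left-hand side tends to the right-hand side as $\ell\to0$.
Thus $w(d_{S_\ell}(\bm X))X_p^2/\ell$ is bounded by $\kappa/(1-\alpha)$ and tends to $\kappa X_p^2/\{(1-\alpha)R\}$, while $\psi(d_{S_\ell}(\bm X))\to\kappa$.
Since $\E_P[X_p^2/R]=1/(p-1)$,
\[
\lim_{\ell\to0}\Phi(\ell)=\frac{p}{(1-\alpha)(p-1)}-1=\frac{\beta}{1-\beta}>0 .
\]

The matrix $F_P(S_\ell)$ is diagonal, and its last $p-1$ diagonal entries agree.
With $c_\ell=\E_P[w(d_{S_\ell}(\bm X))X_p^2]/\ell>0$, the difference $c_\ell S_\ell-F_P(S_\ell)$ is therefore a multiple of $e_1e_1^\top$.
Multiplying by $\Omega_{S_\ell}$ and taking the trace identifies the multiple:
\begin{equation}\label{eq:spike}
c_\ell S_\ell=F_P(S_\ell)+\kappa\Phi(\ell)\frac{e_1e_1^\top}{d_{S_\ell}(e_1)} .
\end{equation}
Theorem~\ref{thm:exW}-(2) was proved for all maps \eqref{eq:G}, so \eqref{eq:spike} shows that $\Phi$ takes each nonnegative value at most once.
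In particular, $\Phi$ vanishes only at $\ell=1$, and by continuity it is positive on $(0,1)$.
It is therefore injective, and hence strictly decreasing with the stated range.

Now let $0<\eps<\beta$ and $\eta=\eps/(1-\eps)$.
By Corollary~\ref{cor:pop}, the matrices $W(P_{\eps,Q})$ exist and lie in a compact subset of $\T$.

(1) Let $W=W(P_{\eps,Q})$ and $\ell=\lambda_p(W)$.
Since $P$ is spherical, we may rotate $Q$ and assume that $W$ is as in Lemma~\ref{lem:BM}.
The $(p,p)$ entry of \eqref{eq:Weta}, and its trace after multiplication by $\Omega_W$, give
\[
c\ell\ge\E_P[w(d_W(\bm X))X_p^2],\qquad cp\le\E_P[\psi(d_W(\bm X))]+\kappa\eta .
\]
For fixed $t$, the function $s\mapsto(p/\ell)w(s)t^2-\psi(s)$ is nonincreasing.
Eliminating $c$ and applying Lemma~\ref{lem:BM}, we obtain
\[
\kappa\eta\ge\E_P\Bigl[\frac p\ell\,w(d_W(\bm X))X_p^2-\psi(d_W(\bm X))\Bigr]\ge\kappa\Phi(\ell).
\]
Hence $\ell\ge\ell_\eps$.

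(2) As in the proof of Lemma~\ref{lem:W}, every limit point as $t\to\infty$ satisfies \eqref{eq:lim} with $m=1$ and $u_1=e_1$.
By \eqref{eq:spike} and uniqueness, it equals $S_{\ell_\eps}$.

(3) By part (1), $W(P_{\eps,Q})-\ell_\eps I_p$ is positive semidefinite with trace $p(1-\ell_\eps)$.
Its spectral decomposition expresses $W(P_{\eps,Q})$ as a convex combination of orthogonal conjugates of $S_{\ell_\eps}$.
Thus $D(W(P_{\eps,Q}))\le D(S_{\ell_\eps})$.
A convex function on the relatively open set $\T$ is continuous, so part (2) shows that this bound is the supremum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tyler}}
\begin{proof}
(1) Let $L\in\mathcal L_1$ have dimension $q$.
The computation leading to \eqref{eq:proj}, applied to the equation for $T$, gives $p-q\le pP(L^c)$.
Hence $P_{\eps,Q}(L)\le\eps+(1-\eps)q/p<\beta_q$, and $W=W(P_{\eps,Q})$ exists by Theorem~\ref{thm:exW}.
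By \eqref{eq:tr}, its constant in \eqref{eq:W} satisfies $c\le1$, so that $W\succeq(1-\eps)F_P(W)$.

Scale $T$ so that $\lambda_1(T)=1$, and let $\theta>0$ be the largest number with $\theta T\preceq W$.
Since $I_p\preceq T^{-1}$, we have $d_W(x)\le\{(1-\alpha)/\theta+\alpha\}\,x^\top T^{-1}x$.
The equation for $T$ then gives
\[
W\succeq\frac{(1-\eps)\,\theta}{1-\alpha+\alpha\theta}\,T .
\]
The maximality of $\theta$ forces $1-\eps\le1-\alpha+\alpha\theta$, which is the claim.

(2) For this weight, $1+\Phi(\ell)=p\,\E_P[X_p^2/\{\ell\,d_{S_\ell}(\bm X)\}]$.
With $R=\sum_{j\ge2}X_j^2$,
\[
(1-\alpha+\alpha\ell)R\le\ell\,d_{S_\ell}(\bm X)\le(1-\alpha+\alpha\ell)\|\bm X\|^2 .
\]
Since $1+\Phi(\ell_\eps)=1/(1-\eps)$, it follows that
\[
\frac{1}{1-\alpha+\alpha\ell_\eps}\le\frac1{1-\eps}\le\frac{p}{(p-1)(1-\alpha+\alpha\ell_\eps)} .
\]
Rearranging gives both bounds.
The last assertion follows by taking $T=I_p$, using Theorem~\ref{thm:bias}-(2), and letting $p\to\infty$.
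\end{proof}

\section{Concluding remarks}\label{sec:con}
We replaced the bounds of \cite{NGT26} with the exact AdBP for arbitrary data, and obtained the corresponding result for the trace normalized estimator that is computed in practice.
The unnormalized estimator is most vulnerable to points at the origin, whereas the normalized one is broken by distant points in a proper subspace.
For the latter, Theorem~\ref{thm:bpW} gives a simple rule for tuning: with data in general position, an AdBP of at least $\eps_0$ is guaranteed by any $\alpha\ge\eps_0$, in every dimension and for every weight function.
Both estimators are unique whenever they exist, and their iterations converge linearly from every starting point.

Our results assume a known center and a fixed shrinkage coefficient.
The breakdown point under the bootstrap choice of $\alpha$ in \cite{NGT26} remains open, as does the exact maximum bias at nonspherical elliptical distributions.

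\begin{thebibliography}{99}
\bibitem{A98} J. G. Adrover. Minimax bias-robust estimation of the dispersion matrix of a multivariate distribution. \textit{Ann. Statist.} 26 (1998), 2301--2320.
\bibitem{CWH11} Y. Chen, A. Wiesel and A. O. Hero. Robust shrinkage estimation of high-dimensional covariance matrices. \textit{IEEE Trans. Signal Process.} 59 (2011), 4097--4107.
\bibitem{DH83} D. L. Donoho and P. J. Huber. The notion of breakdown point. In \textit{A Festschrift for Erich L. Lehmann}, Wadsworth, 1983, 157--184.
\bibitem{DPS15} L. D\"umbgen, M. Pauly and T. Schweizer. M-functionals of multivariate scatter. \textit{Stat. Surv.} 9 (2015), 32--105.
\bibitem{DT05} L. D\"umbgen and D. E. Tyler. On the breakdown properties of some multivariate M-functionals. \textit{Scand. J. Statist.} 32 (2005), 247--264.
\bibitem{H54} A. Horn. Doubly stochastic matrices and the diagonal of a rotation matrix. \textit{Amer. J. Math.} 76 (1954), 620--630.
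\bibitem{KT91} J. T. Kent and D. E. Tyler. Redescending M-estimates of multivariate location and scatter. \textit{Ann. Statist.} 19 (1991), 2102--2119.
\bibitem{L21} B. Lins. A unified approach to nonlinear Perron--Frobenius theory. arXiv:2111.01219, 2021.
\bibitem{M76} R. A. Maronna. Robust M-estimators of multivariate location and scatter. \textit{Ann. Statist.} 4 (1976), 51--67.
\bibitem{NGT26} S. Nikai, Y. Goto and K. Tsukuda. Robust $M$-estimation of scatter matrices via precision structure shrinkage. arXiv:2601.11099, 2026.
\bibitem{OT14} E. Ollila and D. E. Tyler. Regularized M-estimators of scatter matrix. \textit{IEEE Trans. Signal Process.} 62 (2014), 6059--6070.
\bibitem{SBP14} Y. Sun, P. Babu and D. P. Palomar. Regularized Tyler's scatter estimator: existence, uniqueness, and algorithms. \textit{IEEE Trans. Signal Process.} 62 (2014), 5143--5156.
\bibitem{T82} Y. L. Tong. Rectangular and elliptical probability inequalities for Schur-concave random variables. \textit{Ann. Statist.} 10 (1982), 637--642.
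\bibitem{T86} D. E. Tyler. Breakdown properties of the M-estimators of multivariate scatter. Technical report, Rutgers University, 1986. arXiv:1406.4904.
\bibitem{T87} D. E. Tyler. A distribution-free M-estimator of multivariate scatter. \textit{Ann. Statist.} 15 (1987), 234--251.
\bibitem{TYN23} D. E. Tyler, M. Yi and K. Nordhausen. Robust and resistant regularized covariance matrices. arXiv:2307.15774, 2023.
\bibitem{VKO00} S. Visuri, V. Koivunen and H. Oja. Sign and rank covariance matrices. \textit{J. Statist. Plann. Inference} 91 (2000), 557--575.
\bibitem{YT26} M. Yi and D. E. Tyler. Robust regularized covariance matrix estimation: well-posedness and convergent algorithm. arXiv:2603.27487, 2026.
\end{thebibliography}

\end{document}
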